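# Counterfactual Transport for the Identifiability of Simultaneous Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Benkard and Berry (2006) showed that the classical identification theorems for nonseparable simultaneous equations rest on a false lemma. They conjectured that exclusion restrictions could restore the main conclusions. We prove that this holds for generic error densities and fails without a condition on the density. For a residual set of densities, every smooth system in which each equation omits a relevant regressor has an identified reduced form. Each equation satisfying the classical rank condition is then identified up to a monotone recoding of its error. No index structure, triangularity, completeness or large support is assumed. The proof identifies the counterfactual transport of the system, from which an exogenous isomorphism follows. When each equation has its own shifter, explicit normal mixtures suffice.

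## 1 Introduction

Simultaneous equations describe quantities that determine one another. The standard example is a market with demand $q=D(p,x_1,u_1)$ and supply $q=S(p,x_2,u_2)$, where the shifters $x_j$ are observed and the errors $u_j$ are not. Predicting the effect of a tax requires the two curves, while the data show only their intersections. In linear models, exclusion restrictions and a rank condition solve this problem.

Brown (1983) and Roehrig (1988) extended the rank condition to nonlinear models. They relied on a lemma asserting that the errors of observationally equivalent models are related by a map that does not involve the regressors. Benkard and Berry (2006) refuted the lemma and conjectured, informally, that classical exclusion restrictions might recover its key implications. Later positive results impose an index structure (Matzkin, 2008; Berry and Haile, 2018) or a completeness condition. To our knowledge, the conjecture has remained open for fully nonseparable equations.

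We give it a precise form: *if every equation omits a relevant regressor, is the reduced form identified, and does the rank condition then identify the equations?* Our approach comes from Chen and Du (2025). They show that a bijective causal model is determined, up to a recoding of its noise, by its observational law and its counterfactual transport. They fix the transport through triangular monotonicity, which simultaneity rules out. We show that exclusion restrictions can do the same job.

Section 2 states the model, and Section 3 reduces identification to equality of transports. Section 4 proves the conjecture for one generic set of error densities that works for all structural functions at once (Corollary 4.4). Section 5 gives explicit conditions for systems such as supply and demand. Section 6 shows that the conjecture fails for some densities.

## 2 Preliminaries

This section defines the models and the two targets of identification.

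**Notation.** Fix $n\ge2$, a connected open set $\mathcal Y\subseteq\mathbb R^n$, and an open box $\mathcal X\subseteq\mathbb R^m$, which may be arbitrarily small. A tilde marks the objects of a competing model. The transcendence degree of a list of real numbers is the largest number of its entries that are algebraically independent over $\mathbb Q$.

### 2.1 Simultaneous Equations Model

**Definition 2.1 (Structure).** A structure $\mathcal M=(r,f)$ consists of a positive $C^1$ density $f$ on $\mathbb R^n$ and a $C^2$ map $r:\mathcal Y\times\mathcal X\to\mathbb R^n$ such that each $r(\cdot,x)$ is a diffeomorphism onto $\mathbb R^n$. The outcome $Y$ solves
$$r_j(Y,X)=U_j,\qquad j=1,\dots,n,$$
where $U$ has density $f$ and is independent of $X$.

Write $A=\partial_yr$, and let $S=\nabla\log f$ be the score. The solution mapping is $\Gamma(\cdot,x)=r(\cdot,x)^{-1}$. The data reveal the conditional density
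$$\rho(y\mid x)=f(r(y,x))\,|\det A(y,x)|.\tag{1}$$
Two structures are *observationally equivalent* if they have the same $\rho$.

**Definition 2.2 (Exclusion Restrictions).** For each $j$, let $E_j$ be a set of coordinates of $z=(y,x)$ containing at least one coordinate of $x$. The class $[\mathcal A_E]$ consists of the structures with $\partial r_j/\partial z_l\equiv0$ for all $j$ and $l\in E_j$. A member of this class

- is *relevant* if each vector $\partial_{x_k}r$ is nonzero on a dense set;
- satisfies the *rank condition for equation $j$* if $(\partial r_i/\partial z_l)_{i\ne j,\ l\in E_j}$ has rank $n-1$ on a dense set.

Relevance and rank will be required only of the true structure.

### 2.2 Model Identifiability

**Definition 2.3 (Equivalence).** Write $\mathcal M\sim_{\mathrm{RF}}\tilde{\mathcal M}$ (same reduced form) if $\tilde r=h\circ r$ for a diffeomorphism $h$ of $\mathbb R^n$ carrying $f$ to $\tilde f$. Write $\mathcal M\sim_{\mathrm{EI}}\tilde{\mathcal M}$ if, in addition, each $h_j$ depends only on $u_j$.

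A structure is *$\sim$-identifiable* in a class if every observationally equivalent member of the class is $\sim$-equivalent to it.

The conclusion of the refuted lemma is $\sim_{\mathrm{RF}}$. The relation $\sim_{\mathrm{EI}}$ is the exogenous isomorphism of Chen and Du (2025, Definition 3.1), without a causal order. Under it, the equations $r_j=u_j$ and $\tilde r_j=h_j(u_j)$ have the same solutions. The two structures therefore give the same joint law to the outcomes of any collection of uniquely solvable interventions.

## 3 Counterfactual Transport

We treat $Y$ as one vector-valued variable with parent $X$, and follow a unit as $X$ changes.

**Definition 3.1 (Counterfactual Transport).** The transport of $\mathcal M$ is $K(y,x,x')=\Gamma(r(y,x),x')$. Its velocity is $V=\partial_{x'}K|_{x'=x}=-A^{-1}\partial_xr$.

In the next three lemmas, $\mathcal M$ and $\tilde{\mathcal M}$ are observationally equivalent. The first is a smooth form of Chen and Du (2025, Theorems 4.3 and 4.6). The second is the valid part of the Brown–Roehrig argument.

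**Lemma 3.2.** The conditions $V=\tilde V$, $K=\tilde K$ and $\mathcal M\sim_{\mathrm{RF}}\tilde{\mathcal M}$ are equivalent.

**Lemma 3.3.** Suppose both structures lie in $[\mathcal A_E]$ and $\tilde r=h\circ r$. If $\mathcal M$ satisfies the rank condition for equation $j$, then $h_j$ is a monotone bijection depending only on $u_j$.

Along the competitor's transport its error is constant, so its unknown density drops out of (1). This gives a version of the condition for observational equivalence in Matzkin (2008).

**Lemma 3.4.** If $W$ is a tangent vector to $\mathcal Y\times\mathcal X$ with $W\tilde r=0$, then
$$(Wr)\cdot S(r)=\operatorname{tr}(\tilde A^{-1}W\tilde A)-\operatorname{tr}(A^{-1}WA).\tag{2}$$

Here $W$ acts as a directional derivative. Wherever the velocities differ, $W$ can be chosen with $Wr\ne0$, and (2) constrains the true score.

## 4 Rich Error Densities

Under exclusion restrictions, the coefficients of (2) are built from functions that each miss a variable. We single out the densities whose scores cannot obey such a constraint. Put
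$$N=n(n+m+1)(n+m+2)+1,\qquad M=N^m.$$

**Definition 4.1 (Rich Density).** A density is *rich* if, for all distinct $u^1,\dots,u^M\in\mathbb R^n$, the $2nM$ coordinates of the points $u^a$ and their scores $S(u^a)$ have transcendence degree at least $nM$.

For $2\le k\le\infty$, let $\mathcal D_k$ be the space of positive $C^k$ densities. Convergence means convergence in $L^1$ together with locally uniform convergence of $\log f$ and its derivatives up to order $k$. This space is completely metrizable.

**Proposition 4.2 (Richness Is Generic).** The rich densities form a dense $G_\delta$ subset of $\mathcal D_k$. Moreover, for every $f\in\mathcal D_2$, the density
$$f_\theta(u)\propto f(u)\exp\big(\theta(u)e^{-|u|^2}\big)$$
is rich for Lebesgue-almost every polynomial $\theta$ of degree less than $2M$.

### 4.1 $\sim_{\mathrm{EI}}$-Identification from Exclusion Restrictions

**Theorem 4.3 (Identification of the Transport).** Every relevant structure in $[\mathcal A_E]$ with a rich error density is $\sim_{\mathrm{RF}}$-identifiable in $[\mathcal A_E]$.

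**Sketch of proof.** If the velocities differ, fix $y$ and evaluate (2) on a grid of $N^m$ regressor values. Each point constrains the score. Every equation omits a regressor, so all the coefficients are generated by only $O(N^{m-1})$ numbers. This contradicts richness. Appendix A.2 gives the details.

Lemma 3.3 now yields the main result.

**Corollary 4.4 (The Benkard–Berry Conjecture for Generic Errors).** Let $\mathcal M\in[\mathcal A_E]$ be relevant, with a rich error density. Every equation that satisfies the rank condition is identified in $[\mathcal A_E]$ up to a monotone recoding of its error. If all equations satisfy it, $\mathcal M$ is $\sim_{\mathrm{EI}}$-identifiable.

The conclusion is global. The competitor need not be close to the truth, and its density need not be rich.

## 5 Systems with Exclusive Shifters

Richness is hard to check for a given density. More explicit conditions are available in the class $[\mathcal A_{\mathrm{ex}}]$, where $m=n$ and $r_j=r_j(y,x_j)$. This class contains the supply and demand model. In it, relevance implies every rank condition.

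### 5.1 $\sim_{\mathrm{EI}}$-Identification for Normal Mixtures

**Theorem 5.1.** Let $f$ be a mixture, with positive weights, of the normal laws $\mathcal N(\Sigma\mu_k,\Sigma)$, $k=1,\dots,J$, where $J\ge6$. Suppose that

1. the vectors $\mu_k$ affinely span $\mathbb R^n$;
2. for each $j$, the numbers $\mu_{1j},\dots,\mu_{Jj}$ are linearly independent over $\mathbb Q$.

Then every relevant structure $(r,f)\in[\mathcal A_{\mathrm{ex}}]$ is $\sim_{\mathrm{EI}}$-identifiable in $[\mathcal A_{\mathrm{ex}}]$.

Both conditions hold for almost every choice of means when $J\ge\max(6,n+1)$. The competitor's density is still unrestricted.

**Sketch of proof.** Read algebraically, the left side of (2) has a pole where the mixture vanishes. The two determinants on the right cannot account for it. See Appendix A.3.

### 5.2 $\sim_{\mathrm{EI}}$-Identification for Independent Errors

With independent errors, the identifying variation must come from the equations. Let $F_j$ be the distribution function of $U_j$, and put $R_j=F_j\circ r_j$.

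**Theorem 5.2.** Let $\mathcal M\in[\mathcal A_{\mathrm{ex}}]$ have independent errors. Suppose that, for each $j$ and a dense set of $y$, the pairs $(\nabla_yR_j,\nabla_y^2R_j)(y,x_j)$ span $\mathbb R^n\times\mathrm{Sym}_n$ as $x_j$ varies. Then $\mathcal M$ is $\sim_{\mathrm{EI}}$-identifiable among the members of $[\mathcal A_{\mathrm{ex}}]$ with independent errors.

## 6 Necessity of the Assumptions

**Without a condition on the density.** The conjecture fails even with shifters of unlimited range.

**Theorem 6.1 (Counterexample).** There are two smooth, observationally equivalent structures in $[\mathcal A_{\mathrm{ex}}]$, with $\mathcal Y=\mathcal X=\mathbb R^2$, that have different demand slopes and different transports. In both:

- the errors are independent standard normals;
- demand slopes down and supply slopes up;
- each $r_j(y,\cdot)$ is a diffeomorphism of $\mathbb R$.

**Without an exclusion in every equation.** Let $Q$ be the Knothe–Rosenblatt map from the standard normal law to a mixture $f$ as in Theorem 5.1. Compose both maps of Theorem 6.1 with $Q$. The resulting structures are relevant and have error density $f$, and their first equation still omits $x_2$. Their observational laws and transports are unchanged. Hence Theorem 5.1 fails if only one of the two equations omits a regressor.

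## 7 Related Works

**Simultaneous equations.** The closest results are those of Matzkin (2008, 2015) and Berry and Haile (2018). Their leading model is $r_j=\varphi_j(y)+x_j$, in which $\det A$ does not depend on $x$. Berry and Haile prove identification there from small instrument support, under mild conditions on $f$ that include normal errors. Our conditions on $f$ are more demanding, but neither the true model nor its competitor needs an index. A second approach treats one equation at a time under completeness-type conditions (Chernozhukov et al., 2007; Chen et al., 2014).

**Counterfactual identifiability.** Equivalence through a recoding of the noise also appears in Nasr-Esfahany et al. (2023), and transports are studied as cocycles by Dance and Bloem-Reddy (2024). Chen and Du (2025) and Tan et al. (2026) treat triangular models. Braun et al. (2026) study identification of counterfactual maps from covariate heterogeneity.

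**Techniques.** Counting against functions of fewer variables goes back to Hilbert's thirteenth problem. Definition 4.1 is modelled on the strongly transcendental functions of Le Gal (2010), and Proposition 4.2 is a standard transversality argument. The twist in Theorem 6.1 is of the kind used by Hyvärinen and Pajunen (1999).

## 8 Conclusion

Exclusion restrictions restore the Brown–Roehrig conclusions for all relevant structural functions, provided the error density avoids a negligible set. That set is not empty. We have not characterized it, and in particular we do not decide the case of correlated normal errors.

## Impact Statement

These results concern population distributions and supply no error bounds. Estimation may be unstable near the exceptional densities, and exclusion restrictions need justification in each application.

## References

- Benkard, C. L. and Berry, S. (2006). On the nonparametric identification of nonlinear simultaneous equations models: Comment on Brown (1983) and Roehrig (1988). *Econometrica* 74.
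- Berry, S. and Haile, P. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86.
- Braun, M., Daoud, A. and Peña, J. M. (2026). Symmetries of counterfactuals. arXiv:2611.22948.
- Brown, B. W. (1983). The identification problem in systems nonlinear in the variables. *Econometrica* 51.
- Chen, X., Chernozhukov, V., Lee, S. and Newey, W. (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82.
- Chen, Y. and Du, D. (2025). Exogenous isomorphism for counterfactual identifiability. *ICML*; arXiv:2505.02212.
- Chernozhukov, V., Imbens, G. and Newey, W. (2007). Instrumental variable estimation of nonseparable models. *J. Econometrics* 139.
- Dance, H. and Bloem-Reddy, B. (2024). Causal inference with cocycles. arXiv:2405.13844.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.
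- Le Gal, O. (2010). A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse Math.* 19.
- Matzkin, R. (2008). Identification in nonparametric simultaneous equations models. *Econometrica* 76.
- Matzkin, R. (2015). Estimation of nonparametric models with simultaneity. *Econometrica* 83.
- Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- Roehrig, C. (1988). Conditions for identification in nonparametric and parametric models. *Econometrica* 56.
- Tan, P., Chen, J. and Du, D. (2026). Counterfactual identifiability beyond global monotonicity. arXiv:2605.04413.

## A Proofs

### A.1 Counterfactual Transport

**Proof of Lemma 3.2.** By the implicit function theorem, $\partial_x\Gamma(u,x)=V(\Gamma(u,x),x)$. Hence
$$\partial_x\big[\tilde r(\Gamma(u,x),x)\big]=\tilde A(V-\tilde V).$$
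If $V=\tilde V$, the expression in brackets is a diffeomorphism $h(u)$ independent of $x$. It carries $f$ to $\tilde f$, because $\Gamma(\cdot,x)$ carries $f$ to $\rho(\cdot\mid x)$ and $\tilde r(\cdot,x)$ carries that to $\tilde f$.

If $\tilde r=h\circ r$, then $\tilde\Gamma(u,x)=\Gamma(h^{-1}(u),x)$, so $\tilde K=K$. Differentiating $\tilde K=K$ gives $\tilde V=V$. ∎

**Proof of Lemma 3.3.** Differentiating $\tilde r_j=h_j\circ r$ in $z_l$, for $l\in E_j$, gives
$$\sum_{i\ne j}(\partial_ih_j)(r)\,\frac{\partial r_i}{\partial z_l}=0.$$
By the rank condition and continuity, $(\partial_ih_j)\circ r\equiv0$ for $i\neq j$. Since $r$ is onto, $h_j$ depends only on $u_j$. Since $h$ is a diffeomorphism, $h_j$ is onto and has nonzero derivative. ∎

**Proof of Lemma 3.4.** By (1),
$$\log f(r)+\log|\det A|=\log\tilde f(\tilde r)+\log|\det\tilde A|.$$
Apply $W$, and use $W\tilde r=0$ and Jacobi's formula. ∎

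### A.2 Rich Error Densities

**Proof of Proposition 4.2.** Let $\mathcal Z\subset\mathbb R^{2nM}$ be the set of points of transcendence degree less than $nM$. It is the union of the $\mathbb Q$-Zariski closures of its points. These are countably many closed real algebraic sets, each a finite union of manifolds of dimension less than $nM$. Let $\Delta\subset\mathbb R^{nM}$ be the open set of tuples of distinct points. A density is rich exactly when $\mathbf u\mapsto(\mathbf u,S(\mathbf u))$ avoids $\mathcal Z$ on $\Delta$.

Let $\Theta$ be the space of polynomials of degree less than $2M$. The score of $f_\theta$ is $S_\theta=S+\nabla(\theta e^{-|u|^2})$. The polynomial
$$v\cdot(u-u^a)\prod_{b\ne a}|u-u^b|^2$$
changes the score at $u^a$ by a nonzero multiple of $v$ and leaves it unchanged at every other $u^b$. Therefore $(\mathbf u,\theta)\mapsto(\mathbf u,S_\theta(\mathbf u))$ is a $C^1$ submersion on $\Delta\times\Theta$.

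The preimage of $\mathcal Z$ is thus a countable union of $C^1$ manifolds of codimension greater than $nM$, that is, of dimension less than $\dim\Theta$. Its projection to $\Theta$ is Lebesgue-null. This proves the second claim.

Since $f_\theta\to f$ in $\mathcal D_k$ as $\theta\to0$, rich densities are dense. Avoiding one of the algebraic sets on one compact subset of $\Delta$ is an open condition, and richness is a countable intersection of such conditions. ∎

**Proof of Theorem 4.3.** Let $\tilde{\mathcal M}\in[\mathcal A_E]$ be observationally equivalent to $\mathcal M$. By Lemma 3.2, it suffices to exclude that the $k$-th columns $V_k$ and $\tilde V_k$ differ somewhere. If they do, continuity and relevance give a point $y$ and an open box $B\subseteq\mathcal X$ such that, on $\{y\}\times B$, we have $V_k\ne\tilde V_k$ and $\partial_{x_l}r\ne0$ for every $l$.

*The grid.* Choose $t_{l,1},\dots,t_{l,N}$ in the $l$-th side of $B$. For $a\in\{1,\dots,N\}^m$, put
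$$x^a=(t_{l,a_l})_{l\le m},\qquad u^a=r(y,x^a).$$
If $a_l\ne b_l$, then moving $t_{l,a_l}$ moves $u^a$ with nonzero velocity and leaves $u^b$ fixed. So the grids with $u^a\ne u^b$ form an open dense set. Choose a grid for which all $M$ points $u^a$ are distinct.

*The coefficients.* Let $\mathbb F$ be the field generated by the partial derivatives of orders $0$, $1$ and $2$ of all $r_j$ and $\tilde r_j$ at all points $(y,x^a)$. The number of these derivative functions is at most
$$2n\binom{n+m+2}{2}=N-1.$$
Each is independent of some coordinate of $x$, so it takes at most $N^{m-1}$ values on the grid. Hence
$$\operatorname{trdeg}\mathbb F\le(N-1)N^{m-1}<M.$$
The coordinates of every $u^a$ lie in $\mathbb F$.

*The constraints.* Take $W=\partial_{x_k}+\tilde V_k\cdot\nabla_y$. Then $W\tilde r=0$ and $Wr=A(\tilde V_k-V_k)\ne0$. At $(y,x^a)$, equation (2) is therefore a nontrivial affine equation for $S(u^a)$ with coefficients in $\mathbb F$. Adjoining $S(u^a)$ raises the transcendence degree by at most $n-1$.

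The points and their scores thus have transcendence degree less than $M+(n-1)M=nM$. This contradicts richness. ∎

### A.3 Systems with Exclusive Shifters

**Proof of Theorem 5.1.** By Lemmas 3.2 and 3.3, it suffices to derive a contradiction from $V\ne\tilde V$.

*Step 1: separating the variables.* Pass to a product of a ball and a box on which $V\neq\tilde V$, every $\partial_{x_j}r_j$ is nonzero, and each $\partial_{x_j}\tilde r_j$ is either nowhere zero or identically zero. If one of the latter is identically zero, take $W=\partial_{x_j}$. Otherwise consider
$$W=e\cdot\nabla_y-\sum_j\frac{e\cdot\nabla_y\tilde r_j}{\partial_{x_j}\tilde r_j}\,\partial_{x_j},\qquad e\in\mathbb R^n.$$
These fields span $\ker d\tilde r$, which is the graph of $\tilde V$. So $Wr\ne0$ somewhere for some $e$.

In both cases $W\tilde r=0$ and $\xi=Wr\not\equiv0$. Moreover, $\xi_j$ and the $j$-th rows of $A,\tilde A,WA,W\tilde A$ depend only on $(y,x_j)$.

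Relabel and shrink so that $\xi_1$ has no zeros. Fix $y,x_3,\dots,x_n$, and use $s=u_1$ and $t=u_2$ as coordinates on a rectangle. Write $f(u)=e^{-u\cdot\Sigma^{-1}u/2}F$, where
$$F=\sum_k\alpha_k\beta_k,\qquad \alpha_k=e^{a_ks},\qquad\beta_k=w_ke^{b_kt},$$
with $a_k=\mu_{k1}$, $b_k=\mu_{k2}$ and constants $w_k>0$. Then $\xi\cdot S=G/F-\xi\cdot\Sigma^{-1}u$, where
$$G=\sum_k\big(\xi_1(s)a_k+\xi_2(t)b_k+c_k\big)\alpha_k\beta_k,\qquad c_k=\sum_{j\ge3}\xi_j\mu_{kj}.$$
Put $D=\det A$ and $\tilde D=\det\tilde A$. Clearing denominators in (2) gives
$$G\,D\,\tilde D=F\,H,\tag{3}$$
where $H$ is a finite sum of products of a function of $s$ and a function of $t$.

Rows $3,\dots,n$ of $A$ are fixed, so $D=\det(d_1(s),d_2(t))$ for vectors $d_1,d_2\in\mathbb R^2$. Since $D\neq0$, they define distinct points $[d_1],[d_2]$ of the projective line. The same holds for $\tilde D$.

*Step 2: conjugating the two variables independently.* Collect the functions of $s$ that occur in (3) into a tuple $p(s)$, and those of $t$ into $q(t)$. Then (3) reads
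$$\sum_lP_l(p(s))\,Q_l(q(t))=0$$
for polynomials $P_l,Q_l$. The spans of the vectors $P(p(s))$ and of the vectors $Q(q(t))$ are therefore orthogonal.

Let $\mathbb F_0\subset\mathbb C$ be a countable algebraically closed field containing all the constants above and the entries of bases of these spans. Automorphisms $\sigma,\tau$ of $\mathbb C$ over $\mathbb F_0$ preserve the complexified spans. Hence (3) also holds at $(\sigma p,\tau q)$.

By condition 2, a nonzero polynomial in the $\alpha_k(s)$ is a nonzero exponential sum and has isolated zeros. We can thus fix $s$ so that the $\alpha_k$ are algebraically independent over $\mathbb F_0$. Fix $t$ in the same way for the $\beta_k$.

*Step 3: making $F$ vanish.* Choose $\sigma_1,\dots,\sigma_4$ so that the fields $\mathbb F_0(\sigma_ip)$ are algebraically independent over $\mathbb F_0$, and let $\mathbb F_1$ be their compositum. Put $\alpha^i=\sigma_i\alpha$ and
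$$L=\{v\in\mathbb C^J:\alpha^i\cdot v=0,\ i=1,\dots,4\}.$$
Let $\beta^*$ be a generic point of $L$ over $\mathbb F_1$, so that a polynomial over $\mathbb F_1$ vanishing at $\beta^*$ vanishes on $L$.

The coordinates of $\beta^*$ are algebraically independent over $\mathbb F_0$. Indeed, by Cramer's rule, the vanishing on $L$ of a polynomial over $\mathbb F_0$ is a rational identity in the algebraically independent entries of the $\alpha^i$. The polynomial then vanishes on a dense set of subspaces of codimension four, so it is zero.

There is therefore an automorphism $\tau$ with $\tau\beta=\beta^*$. At each of the four pairs $(\sigma_ip,\tau q)$ we have $F=0$, and hence $GD\tilde D=0$.

The factor $D$ vanishes for at most one $i$. If $[d_1]$ is defined over $\mathbb F_0$, then $\sigma_i[d_1]=\tau[d_1]\ne\tau[d_2]$ for all $i$. Otherwise the four points $\sigma_i[d_1]$ are distinct. The same argument applies to $\tilde D$. Thus $G=0$ for two indices, say $i=1,2$.

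*Step 4: the contradiction.* Define linear forms
$$\ell_i(v)=\sum_k\big((\sigma_i\xi_1)a_k+c_k\big)\alpha^i_kv_k,\qquad B_i(v)=\sum_kb_k\alpha^i_kv_k.$$
We have shown that $\ell_i(\beta^*)+(\tau\xi_2)B_i(\beta^*)=0$ for $i=1,2$. So $\ell_1B_2=\ell_2B_1$ at $\beta^*$, and hence on $L$. By unique factorization, one of the pairs $(B_1,B_2)$ and $(B_1,\ell_1)$ is linearly dependent on $L$. We exclude both, writing products of vectors entrywise.

- The vectors $\alpha^1,b\alpha^1,\alpha^2,b\alpha^2$ are independent. This holds for generic $\alpha^1,\alpha^2$ because the specialization $\alpha^1=\mathbf 1$, $\alpha^2=b^2$ gives a Vandermonde matrix with distinct nodes $b_k$. Since $J\ge6$, they remain independent after adjoining the generic vectors $\alpha^3,\alpha^4$. So $B_1,B_2$ are independent on $L$.
- The vectors $\mathbf 1$, $b$ and $(\sigma_1\xi_1)a+c$ are independent, by condition 1 and $\xi_1\ne0$. They remain independent after multiplying by $\alpha^1$ and adjoining $\alpha^2,\alpha^3,\alpha^4$. So $B_1,\ell_1$ are independent on $L$. ∎

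**Proof of Theorem 5.2.** With independent errors, $\rho=|\det(\nabla_yR_1,\dots,\nabla_yR_n)|$, and likewise for the competitor. By connectedness, the two determinants agree up to a constant sign. Expanding along row $j$ and absorbing that sign gives
$$\nabla_yR_j(y,x_j)\cdot w(y,x_{-j})=\nabla_y\tilde R_j(y,x_j)\cdot\tilde w(y,x_{-j}).$$

The spanning hypothesis holds for all indices on an open dense set of $y$. There, multilinearity shows that the cofactor vectors $w$ span $\mathbb R^n$. Choose $n$ values of $x_{-j}$ giving a basis. Locally in $y$ we obtain $C\nabla_yR_j=\tilde C\nabla_y\tilde R_j$ with $C(y)$ invertible. The left side spans $\mathbb R^n$ as $x_j$ varies, so $\tilde C(y)$ is also invertible. Thus
$$\nabla_y\tilde R_j=B(y)\nabla_yR_j$$
for a $C^1$ matrix $B$ independent of $x_j$.

Symmetry of $\nabla_y^2\tilde R_j$ says that $\partial_y(Bg)+BH$, with $g$ held constant, is symmetric for $(g,H)=(\nabla_yR_j,\nabla_y^2R_j)$. By linearity, this holds for all $(g,H)\in\mathbb R^n\times\mathrm{Sym}_n$. Taking $g=0$ gives $B=c(y)I$. Taking $H=0$ then gives $\nabla c=0$.

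At any fixed $x_j$, the formula $c=\nabla_y\tilde R_j\cdot\nabla_yR_j/|\nabla_yR_j|^2$ extends $c$ to a $C^1$ function on $\mathcal Y$, which is therefore constant. So $\tilde R_j=cR_j+\kappa(x_j)$. Both $R_j(\cdot,x_j)$ and $\tilde R_j(\cdot,x_j)$ have range $(0,1)$. Hence $\tilde R_j$ equals $R_j$ or $1-R_j$, which gives the exogenous isomorphism. ∎

### A.4 The Counterexample

**Proof of Theorem 6.1.** Let $g>0$ be smooth and constant on $[-1,1]$, with $g(z)=e^{-z^2}$ for $|z|\ge2$. Let $T$ be smooth, nondecreasing and zero on $[-1,1]$, with $T(z)=z$ for $|z|\ge2$. Let $R(z,x)$ be the distribution function of the density $\pi(z\mid x)\propto g(z)e^{xT(z)}$. Then
$$\partial_zR>0,\qquad\partial_xR=\operatorname{Cov}\big(\mathbf 1_{Z\le z},T(Z)\big)<0,$$
and $R(z,x)$ tends to $1$ as $x\to-\infty$ and to $0$ as $x\to+\infty$.

Use the coordinates $z_1=q+p$ and $z_2=q-p$. Put $r_j=\Phi^{-1}(R(z_j,x_j))$, where $\Phi$ is the standard normal distribution function. With independent standard normal errors, this structure has demand slope $-1$, supply slope $+1$, and conditional density $\pi(z_1\mid x_1)\pi(z_2\mid x_2)$. For every $x$, this density is constant on the unit disk.

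Let $\Psi$ rotate the circle of radius $|z|$ through the angle $\varepsilon\chi(|z|)$, where $\chi$ is smooth, equals $1$ near $0$, and vanishes on $[1/2,\infty)$. The diffeomorphism $\Psi$ preserves area and is supported in the unit disk, so it preserves every conditional density. Hence $\tilde r_j(z,x_j)=r_j(\Psi(z),x_j)$ is observationally equivalent to $r$ and has the same exclusions.

For small $\varepsilon>0$, the map $\Psi$ is uniformly $C^1$-close to the identity, so both slopes keep their signs. At the origin, the new demand slope is
$$-\frac{1+\tan\varepsilon}{1-\tan\varepsilon}\ne-1.$$
The two structures are therefore not exogenously isomorphic. By Lemmas 3.2 and 3.3, their transports differ. ∎
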